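# A short proof of consistency for the adaptive $S_p$ criterion in robust regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Shende and Kashid (2021) proposed the adaptive $S_p$ criterion, based on the generalized M-estimator, and stated that it is consistent when the number of predictors is fixed. We derive consistency from a single inequality. The assumptions are that wrong models are separated from the true mean, that the penalty is $o(n)$ with diverging increments, and that the full and optimal fits lie within $O_p(1)$ of the true mean. The original proof quotes this last rate. We prove it by applying Markov's inequality at finitely many points, for a bounded monotone score, known scale, independent and identically distributed errors with a centred, differentiable, nondegenerate expected score, and maximal leverage tending to zero. In that setting the condition on the increments is also necessary. The published condition, which asks only that the penalty itself diverge, is not sufficient.

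**Mathematics Subject Classification (2020).** 62J05, 62F35, 62F12

**Keywords.** GM-estimator, adaptive $S_p$ statistic, consistency, monotone estimating equation, robust model selection

## 1. Introduction

A model selection criterion is consistent if, with probability tending to one, it retains exactly the relevant predictors. Consider the linear regression model

$$y=X\beta+\varepsilon, \tag{1.1}$$

where $X$ is a nonrandom $n\times k$ matrix of rank $k$ whose first column consists of ones, and the errors have mean zero and variance $\sigma^2>0$. Both $k$ and $\beta$ stay fixed as $n\to\infty$. A submodel is a set $\alpha$ of columns containing the intercept. It has size $p_\alpha$ and design matrix $X_\alpha$, with rows $x_{i\alpha}'$. Following Hu and Shao [3], the *optimal* model $\alpha^o$ consists of the intercept and the predictors with nonzero coefficients. A model is *correct* if it contains $\alpha^o$, and *wrong* otherwise. Write $p_o$ for the size of $\alpha^o$.

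Mallows's $C_p$ [7] compares submodels through least squares fits, and the $S_p$ statistic of Kashid and Kulkarni [5] uses M-estimators instead. To guard against leverage points as well, Shende and Kashid [16] use the generalized M (GM) estimator of Schweppe type [6]. For model $\alpha$ this is a solution $\hat\beta_\alpha$ of

$$\sum_{i=1}^n w_i\,\psi\!\left(\frac{y_i-x_{i\alpha}'b}{\sigma w_i}\right)x_{i\alpha}=0,\qquad w_i=\sqrt{1-h_{ii}}. \tag{1.2}$$

Here $h_{ii}<1$ are the diagonal entries of $X(X'X)^{-1}X'$. The function $\psi$ is odd, bounded, uniformly continuous, nondecreasing and positive on $(0,\infty)$. A solution exists because (1.2) is the stationarity equation of a coercive convex function, and any measurable choice will do. We use only that the weights are nonrandom and satisfy $1-h_{ii}\le w_i\le1$. They may therefore also be computed from $X_\alpha$, or all be set to one.

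Let $\hat y_\alpha=X_\alpha\hat\beta_\alpha$, and let $\hat y_k$ be the fit of the full model. The adaptive $S_p$ criterion with penalty $C(n,p)$ is

$$AS_p(\alpha)=D_\alpha+C(n,p_\alpha),\qquad D_\alpha=\frac{\|\hat y_k-\hat y_\alpha\|^2}{\sigma^2}. \tag{1.3}$$

The selected model $\hat\alpha$ is any minimizer, and $\hat p$ is its size. Theorem 3.6 of [16] asserts that $\Pr(\hat\alpha=\alpha^o)\to1$. Its proof expands $D_\alpha$ into three squares and three cross terms. It controls them by quoting limits and rates for the GM-estimator in every submodel, wrong ones included.

Nishii [12] and Shao [14] studied the consistency of penalized least squares criteria, and Shende and Kashid [15] treated a criterion based on least absolute deviations. Conditions on differences of penalties appear in Sin and White [18] and Nguyen [11]. Wang and Leng [20] penalize a quadratic distance from a full-model estimate. The closest selection argument is that of Shin and Park [17, Proposition 2]. They penalize the distance from a single robust fit, assume the required rates, and treat the candidates by cases according to their supports. Our starting point, comparing the minimizer with the optimal model, is the usual basic inequality of penalized estimation; see, for example, Mendes [9].

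Rates for M- and GM-estimators are classical [4, 8, 21]. It is also known that monotonicity or convexity turns pointwise estimates into control of an estimator [1, 2, 13]. The short treatment of Hjort and Pollard [2] does this by first passing from pointwise to uniform convergence. We avoid that step with a finite version of the principle, Lemma 3.1. It combines the one-dimensional bracketing of a root [19, Lemma 5.10] with Minty's monotonicity inequality [10]. The resulting proof of consistency needs rates for only two fits and proves them. It uses no cross terms, law of large numbers, central limit theorem or uniform convergence.

Section 2 explains why the published condition on the penalty must be corrected. Section 3 contains the whole proof of consistency. Section 4 shows that the correction is the weakest possible under our regularity condition, and examines particular penalties, scores and scale estimates. Section 5 is a brief discussion.

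## 2. The problem

In [16] the penalty is increasing in $n$ and $p$, and is required to satisfy

$$C(n,p)=o(n),\qquad C(n,p)\to\infty. \tag{2.1}$$

Adding a function of $n$ to the penalty does not change $\hat\alpha$, so divergence of the penalty cannot by itself prevent overfitting. For example, take

$$y_i=1+0\cdot(-1)^i+\varepsilon_i,\qquad C(n,p)=\log n+p,$$

with independent standard normal errors. There are no wrong models, and (2.1) holds. With least squares fits, $D_{\alpha^o}$ has the $\chi_1^2$ distribution, so the irrelevant predictor is selected with probability $\Pr(\chi^2_1>1)\approx0.32$ for every $n\ge3$. Proposition 4.1 shows that the GM-estimator (1.2) also fails in this example, for every admissible $\psi$.

Theorem 3.6 of [16] is therefore false as printed. The last display of its proof needs the *differences* $C(n,p)-C(n,p_o)$ to diverge for $p>p_o$, and we make this explicit in Condition 3.5. For penalties $a_nf(p)$ with $f$ positive and strictly increasing, it already follows from (2.1). This covers every penalty in [16] that satisfies (2.1).

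## 3. Consistency of adaptive $S_p$

Call $G:\mathbb R^p\to\mathbb R^p$ *monotone* if $(t-v)'\{G(t)-G(v)\}\ge0$ for all $t,v$. Let $e_1,\dots,e_p$ be the coordinate vectors. A zero of a monotone map can be located from $2p$ of its values.

**Lemma 3.1.** *Let $G$ be monotone with $G(t)=0$, and let $\gamma,M>0$. If $\|G(v)-\gamma v\|_1\le\gamma M/2$ at the $2p$ points $v=\pm Me_j$, then $\|t\|_\infty\le2M$.*

**Proof.** Put $m=\|t\|_\infty$. We may assume $m\ge M$. Choose $v$ among the $2p$ points with $t'v=Mm$. Then $\|t-v\|_\infty\le m$, and monotonicity gives

$$0\ge(t-v)'G(v)\ge\gamma(Mm-M^2)-\frac{\gamma Mm}{2}=\gamma M\Big(\frac m2-M\Big).\qquad\square$$

The regularity conditions for the estimator are left unspecified in [16]. The following explicit ones suffice, and examples are given in Section 4.2.

**Condition 3.2.** The variables $u_i=\varepsilon_i/\sigma$ are independent with a common fixed distribution, and $\max_i h_{ii}\to0$. The expected score

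$$\lambda(w,s)=w\,E\,\psi\!\left(\frac{s-u_1}{w}\right)$$

vanishes at $(1,0)$ and is differentiable there, with $\gamma=\partial_s\lambda(1,0)>0$.

**Proposition 3.3.** *Under Condition 3.2, the GM fit of any correct model $\alpha$ satisfies $\|\hat y_\alpha-X\beta\|=O_p(1)$.*

**Proof.** Let $p=p_\alpha$. Let $Q$, with rows $q_i'$, have as its columns an orthonormal basis of the column space of $X_\alpha$. Then $\sum_iq_iq_i'=I_p$, $\|q_i\|^2\le h_{ii}$ and $\sum_ih_{ii}=k$. As $\alpha$ is correct, we can write $\hat y_\alpha=X\beta+\sigma Q\hat t$. Equation (1.2) says that $\hat t$ is a zero of

$$G(t)=\sum_i w_i\,\psi\!\left(\frac{q_i't-u_i}{w_i}\right)q_i, \tag{3.1}$$

which is monotone because $\psi$ is nondecreasing.

Fix $v\in\mathbb R^p$. Since $|w_i-1|\le h_{ii}$ and $|q_i'v|\le\|v\|\sqrt{h_{ii}}$, Condition 3.2 gives $\lambda(w_i,q_i'v)=\gamma q_i'v+o(\sqrt{h_{ii}})$ uniformly in $i$. Hence

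$$E\,G(v)=\sum_i\lambda(w_i,q_i'v)\,q_i=\gamma v+o\Big(\sum_i h_{ii}\Big)=\gamma v+o(1). \tag{3.2}$$

With $B=\sup|\psi|$, the $j$th coordinate of $G(v)$ has variance at most $B^2\sum_iq_{ij}^2=B^2$. Thus $\limsup_nE\|G(v)-\gamma v\|_1\le pB$, whatever $v$ is. Markov's inequality at the $2p$ points of Lemma 3.1 now yields

$$\limsup_{n\to\infty}\Pr\big(\|\hat t\|_\infty>2M\big)\le\frac{4p^2B}{\gamma M}\qquad\text{for every }M>0.$$

So $\|\hat y_\alpha-X\beta\|=\sigma\|\hat t\|=O_p(1)$. $\square$

The next two conditions carry the same numbers as in [16]. The first is unchanged.

**Condition 3.4.** For every wrong model $\alpha$, $\displaystyle\liminf_{n\to\infty}\frac{\|X\beta-X_\alpha\beta_\alpha\|^2}{n\sigma^2}>0$.

The vector $\beta_\alpha$ may be read in either of two ways. It may be the least squares coefficient of $X\beta$ on $X_\alpha$. It may also be the target of the fit, as in the proof in [16], in the sense that $\|\hat y_\alpha-X_\alpha\beta_\alpha\|=o_p(\sqrt n)$. In both cases

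$$\|X\beta-\hat y_\alpha\|\ge\|X\beta-X_\alpha\beta_\alpha\|-o_p(\sqrt n),$$

by the minimizing property of least squares or by the triangle inequality. There are finitely many models, so for some $c>0$,

$$\Pr\big(\|X\beta-\hat y_\alpha\|\ge c\sqrt n\ \text{ for every wrong }\alpha\big)\to1. \tag{3.3}$$

**Condition 3.5.** (a) $C(n,p)=o(n)$ for each $p$. (b) $C(n,p)-C(n,p_o)\to\infty$ whenever $p_o<p\le k$.

**Theorem 3.6 (Consistency).** *Assume Conditions 3.4 and 3.5. For the GM fits (1.2) under Condition 3.2,*

$$\lim_{n\to\infty}\Pr(\hat\alpha=\alpha^o)=1.$$

*More generally, Condition 3.2 may be dropped, and the $\hat\beta_\alpha$ may be arbitrary estimators, provided that*

$$\|\hat y_k-X\beta\|=O_p(1)\quad\text{and}\quad\|\hat y_{\alpha^o}-X\beta\|=O_p(1). \tag{3.4}$$

**Proof.** In the first case (3.4) holds by Proposition 3.3. In both cases, therefore, $D_{\alpha^o}=O_p(1)$. Since $\hat\alpha$ minimizes (1.3),

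$$0\le D_{\hat\alpha}\le D_{\alpha^o}+C(n,p_o)-C(n,\hat p). \tag{3.5}$$

The right side is nonnegative, so Condition 3.5(b) gives $\Pr(\hat p\le p_o)\to1$. It is also $o_p(n)$ by Condition 3.5(a), so

$$\|X\beta-\hat y_{\hat\alpha}\|\le\|X\beta-\hat y_k\|+\sigma\sqrt{D_{\hat\alpha}}=o_p(\sqrt n).$$

By (3.3), $\hat\alpha$ is correct with probability tending to one. The only correct model of size at most $p_o$ is $\alpha^o$. $\square$

The proof in [16] takes $\|X_\alpha\hat\beta_\alpha-X_\alpha\beta_\alpha\|^2=O_p(1)$ as given for every model, which includes (3.4). Whatever regularity conditions are chosen to justify that input, the general form of Theorem 3.6 applies under them.

## 4. Performance of the $AS_p$ criterion

Nothing in this section is needed for the proof above.

### 4.1. Different penalties

The following converse shows that Condition 3.5(b) excludes only penalties for which the conclusion is false.

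**Proposition 4.1.** *Assume Condition 3.2 and use the GM fits (1.2). If Condition 3.5(b) fails, then $\limsup_n\Pr(\hat\alpha\ne\alpha^o)>0$.*

**Proof.** There are $p>p_o$, a constant $K$ and a subsequence along which $C(n,p)-C(n,p_o)\le K$. Take a correct model $\alpha$ of size $p$. Choose an $n\times k$ matrix $Q$ with orthonormal columns whose first $p_o$, first $p$ and all $k$ columns span the column spaces of $X_{\alpha^o}$, $X_\alpha$ and $X$. Write the three fits as $X\beta+\sigma Qt$, with $t=t_o,t_\alpha,t_k$ respectively.

Put $Z=\sum_i\psi(u_i)q_i$. Its summands are independent, centred and uniformly small. By the Lindeberg theorem, $Z$ converges in distribution to $N(0,\tau^2I_k)$, where $\tau^2=E\psi(u_1)^2>0$. For fixed $v$, the map (3.1) of the full model satisfies

$$G(v)=\gamma v-Z+o_p(1). \tag{4.1}$$

Indeed, $G(v)+Z$ has mean $\gamma v+o(1)$ by (3.2). Each of its coordinates has variance at most

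$$\max_iE\Big[w_i\psi\Big(\frac{q_i'v-u_1}{w_i}\Big)+\psi(u_1)\Big]^2,$$

which tends to zero by bounded convergence. The same argument gives (4.1) for model $\alpha$, in the first $p$ coordinates.

Choose $L>2$ with $(L-2)^2>16k+K$, and put $z=Le_p$. The event $\|Z-\gamma z\|_1<\gamma/4$ has a positive limiting probability. On this event, apart from a set of probability $o(1)$, (4.1) shows that Lemma 3.1 applies with $M=1$ to $G(z+\cdot)$, for both $\alpha$ and the full model. Hence $\|t_k-z\|_\infty\le2$ and $\|t_\alpha-z\|_\infty\le2$. The $p$th coordinate of $t_o$ is zero, so

$$D_\alpha=\|t_k-t_\alpha\|^2\le16k,\qquad D_{\alpha^o}=\|t_k-t_o\|^2\ge(L-2)^2.$$

Along the subsequence this gives $AS_p(\alpha)<AS_p(\alpha^o)$, with probability bounded away from zero. $\square$

Thus, under Conditions 3.2, 3.4 and 3.5(a), the criterion is consistent if and only if Condition 3.5(b) holds. Table 1 applies this to the six penalties of [16].

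**Table 1.** Consistency under Conditions 3.2 and 3.4, when $p_o<k$.

| Penalty | $C(n,p)$ | Consistent |
|---|---|---|
| P1, P2 | $3p$, $\ 2p\log p$ | No |
| P3, P4 | $p\log n$, $\ p(\log n+1)$ | Yes |
| P5, P6 | $6p\log\log n$, $\ p\sqrt n$ | Yes |

### 4.2. Different $\psi(\cdot)$ functions and designs

For normal errors, every $\psi$ allowed in (1.2) meets the requirement on $\lambda$. With $\phi$ the standard normal density,

$$\lambda(w,s)=w^2\int\psi(x)\phi(s-wx)\,dx$$

is smooth and vanishes at $(1,0)$, and $\gamma=\int x\psi(x)\phi(x)\,dx>0$. For Huber's function with tuning constant $a$, any symmetric continuous error distribution with $\Pr(|u_1|<a)>0$ will do. Dominated convergence then gives differentiability, with $\gamma=\Pr(|u_1|<a)$.

Suppose that the rows $x_i'$ of $X$ come from one sequence and that $X'X/n$ has a positive definite limit. Then $\max_{i\le n}\|x_i\|^2=o(n)$, so $\max_ih_{ii}\to0$. Condition 3.4 also holds, in the least squares reading. If $\alpha$ omits a nonzero coefficient $\beta_j$, then $\|X\beta-X_\alpha b\|^2$ is at least $\beta_j^2$ times the smallest eigenvalue of $X'X$, for every $b$. By conditioning on $X$, this covers independent and identically distributed rows that are independent of the errors and have a finite nonsingular second moment matrix.

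### 4.3. Estimated scale

In (1.3), $\sigma$ may be replaced by any common estimate $\hat\sigma$ with $\hat\sigma=O_p(1)$ and $1/\hat\sigma=O_p(1)$. The proof of Theorem 3.6 is unchanged. The same allowance is made in [17]. Under Condition 3.2, the full-model residuals differ from the errors by at most $\max_i\sqrt{h_{ii}}\,\|\hat y_k-X\beta\|=o_p(1)$. The median-based estimate of [16], computed from these residuals, therefore qualifies whenever $\Pr(\varepsilon_1=0)<1/2$.

If the scale is also estimated inside (1.2), the general form of Theorem 3.6 applies whenever (3.4) holds. For Huber's function under Condition 3.2, it is enough that $\kappa=\hat\sigma/\sigma=1+O_p(n^{-1/2})$. To see this, note that $w_i$ becomes $\kappa w_i$ in (3.1), so $G$ remains monotone. Each coordinate of $G(v)$ changes by at most

$$a|\kappa-1|\sum_i|q_{ij}|\le a\sqrt n\,|\kappa-1|=O_p(1),$$

uniformly in $v$. Taking $M$ large in the proof of Proposition 3.3 absorbs this change.

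## 5. Discussion

Inequality (3.5) rules out overfitting through its sign and underfitting through its size. Its only stochastic input is a bound on two fits, which Lemma 3.1 reduces to a mean and a variance at finitely many points. The one change to the statement of [16] is Condition 3.5(b), and Proposition 4.1 shows that it cannot be weakened under Condition 3.2.

Like the original theorem, these results concern model (1.1) with fixed $k$. They do not address a fixed proportion of bad leverage points. The simulations of [16] also use redescending scores and other weights. The general form of Theorem 3.6 covers those fits when (3.4) holds, but we have not verified (3.4) for them.
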